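# Tight Bounds for Dynamic Facility Location with a Nearest Neighbor Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent algorithms for dynamic facility location in high dimensions access the geometry through an approximate nearest neighbor oracle. We determine what such black-box algorithms can achieve. Consider $m$ fixed facilities with non-uniform opening costs and a changing set of clients, in a general metric accessed by distance queries and $c$-approximate nearest neighbor queries. For polynomially bounded inputs, and up to polylogarithmic factors, the number of queries per update needed for a $\gamma$-approximation is

- $m$ for $\gamma<c+2$;
- $m^{1/2}$ for $c+2<\gamma<2c+1$;
- $m^{1/3}$ for $2c+1<\gamma<3c$;
- $1$ for $\gamma>3c$.

These bounds count queries only, and are amortized over every prefix of the update sequence. The three sublinear bounds can also be attained in running time, with logarithmic recourse against an adaptive adversary, at an additive loss of at most $1+\ln(c+1)$ in the ratio. In particular, polylogarithmic overhead over the oracle suffices for a $(3c+1.7)$-approximation. In $d$-dimensional Euclidean space, for large constant $\gamma$, this improves the update time from $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma)}$ to $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma^2)}$, where $n$ bounds the number of clients.

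## 1. Introduction

In facility location we open some facilities and connect each client to one of them, paying for both. In the dynamic version, clients arrive and leave while a good solution must be maintained. If the metric can only be probed one distance at a time, an update must inspect a constant fraction of the facilities (Bădoiu et al., 2005).

Bhattacharya et al. (2026) avoided this barrier in high-dimensional Euclidean spaces by reducing the problem to approximate nearest neighbor search. They point out that their framework applies to any metric with a dynamic nearest neighbor oracle, and they suggest running it on top of practical search indices. Their approximation ratio is quadratic in the accuracy of their oracles.

This raises the question of what a nearest neighbor oracle is worth for facility location. Which ratios can it deliver, and how many calls does each ratio take? We answer this for every constant oracle accuracy and every constant ratio, apart from three threshold values.

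**Problem Definition.** A set $F$ of $m$ facilities, with opening costs $f_i$, is fixed in a metric space. An *update* inserts or deletes a client. There are no clients initially, and at most $n$ at any time. Opening costs and client–facility distances lie in $[1,\Delta]$, where $\Delta\ge2$. The algorithm maintains a set of open facilities and an explicit assignment of clients to them. The objective is the total opening cost plus the total connection distance. The *recourse* is the number of reassignments, openings and closings.

The algorithm learns about the metric through two kinds of *queries* on the facilities and the present clients.

- $\mathrm{Dist}(x,y)$ returns $\mathrm{dist}(x,y)$.
- $\mathrm{Near}(x,S)$ returns some $y\in S$ with $\mathrm{dist}(x,y)\le c\cdot\mathrm{dist}(x,S)$.

Here $c\ge1$ is a constant, and the algorithm must work for every valid oracle. Its *amortized query cost* is $T$ if, for every $u\ge1$, it makes at most $uT$ queries in expectation up to the end of the $u$-th update.

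Our lower bounds allow $S$ to be an arbitrary set, at no charge. Our algorithms keep each set $S$ in a dynamic structure, and we count insertions into and deletions from these structures, together with queries, as *oracle operations*. They start by making $O(m\log\Delta)$ insertions and no queries. The notation $\tilde O$ hides factors polynomial in $\log(mn\Delta)$.

**Our Results.** The query complexity is a staircase with three steps.

**Theorem 1.1.** *Fix constants $c,\gamma\ge1$, and consider inputs with $n,\Delta\le\mathrm{poly}(m)$. With unrestricted computation, the optimal amortized query cost of a randomized $\gamma$-approximation is as follows.*

| Ratio | Queries per update |
|---|---|
| $\gamma<c+2$ | $\Theta(m)$ |
| $c+2<\gamma<2c+1$ | $\tilde\Theta(m^{1/2})$ |
| $2c+1<\gamma<3c$ | $\tilde\Theta(m^{1/3})$ |
| $\gamma>3c$ | $\tilde O(1)$ |

*The upper bounds hold against an adaptive adversary, with each update handled correctly with high probability. The lower bounds hold for success probability $2/3$, uniform opening costs, insertions only, and an oblivious adversary.*

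For an exact oracle the middle rows are empty, and the cost falls from linear to polylogarithmic at ratio 3. The three thresholds and their costs are
$$(\tau,T)\in\big\{(c+2,\lceil m^{1/2}\rceil),\ (2c+1,\lceil m^{1/3}\rceil),\ (3c,1)\big\}.\tag{1}$$
For each of them put
$$\Gamma=\frac{\tau+c}{\tau-c}\in[2,c+1],\qquad \mu=1+\ln\Gamma .$$
A small loss in the ratio removes the need for unrestricted computation.

**Theorem 1.2.** *Let $(\tau,T)$ be as in (1), and let $q,\varepsilon>0$ be constants. There is a randomized algorithm with $\tilde O(T)$ amortized oracle operations, $\tilde O(T)$ amortized additional time and $O(\log\Delta)$ amortized recourse that has the following guarantee. After each update, with high probability against an adaptive adversary, its cost is at most*
$$(1+\varepsilon)(\tau+q)\Big(d^\star+\frac{\mu}{q}f^\star\Big)$$
*for every solution with connection cost $d^\star$ and opening cost $f^\star$.*

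Taking $q=\mu$ gives a ratio arbitrarily close to $\tau+\mu$. For $\tau=3c$ this is below $3c+1.7$.

For every sufficiently large constant $c$, Bateni et al. (2024) give a dynamic Euclidean oracle that is correct with high probability against an adaptive adversary. It takes $\mathrm{poly}(d)\cdot|S|^{O(1/c^2)}$ time per operation (see Theorem C.1 of Bhattacharya et al., 2026). This yields the following.

**Corollary 1.3.** *For every sufficiently large constant $\gamma$ and $\Delta\le\mathrm{poly}(m)$, dynamic non-uniform facility location in $\mathbb R^d$ has a randomized $\gamma$-approximation with $O(\log m)$ amortized recourse and $\mathrm{poly}(d)\cdot(m+n)^{O(1/\gamma^2)}$ amortized update time, against an adaptive adversary.*

The hard sequences for Theorem 1.1 are short. The threshold $3c$ remains when near-linear work can be spread over a long sequence.

**Theorem 1.4.** *For every constant $\gamma<3c$, any algorithm that is $\gamma$-approximate with probability $2/3$ after each update makes $\Omega(m^{41/40})$ expected queries, preprocessing included, on some sequence of $O(m)$ updates.*

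**Remarks.** The lower bounds also exclude the guarantee $\gamma d^\star+af^\star$ for every constant $a$. With small $q$, the efficient algorithms of Theorem 1.2 therefore attain the three thresholds in their factor on the connection cost.

The lower bounds concern black-box algorithms in general metrics. They do not constrain algorithms that use Euclidean coordinates.

Some limit on the sequence length is necessary in Theorem 1.4. An algorithm that knows all $m^2$ distances between facilities can route each client through its near facility. With unrestricted computation, this gives ratio $2c+1$ at two queries per update.

**Some Relevant Prior Work.** The closest work is that of Bhattacharya et al. (2026). They obtain Corollary 1.3 with exponent $O(1/\gamma)$. Bhattacharya et al. (2024) treated uniform costs in high dimensions, and Goranci et al. (2018) treated doubling metrics. In general metrics, Bhattacharya et al. (2022) obtain a constant ratio with $\tilde O(m)$ update time, improving the logarithmic ratio of Guo et al. (2020). Goel et al. (2001) reduced static facility location to nearest neighbor search. We know of no earlier lower bound for facility location in the presence of this oracle.

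### 1.1. Our Technical Contributions

Suppose that clients $j$ and $j'$ are at distance 1 from an optimal facility that we cannot find. We can serve $j$ at a facility found near $j'$.

- If we use the oracle both to find $j'$ and to find its facility, we pay $2c+c$.
- If the first search is exact, we pay $2+c$.
- If the second search is exact, we pay $2c+1$.

Theorem 1.1 says that exactness costs $m^{1/2}$ queries in the first search and $m^{1/3}$ in the second, and that nothing else helps.

Our main algorithmic tool is a *survey* (Lemma 2.6). It builds a sparse graph that contains a substitute for every facility with many nearby clients, without locating that facility. The $m^{1/3}$ bound is the delicate one. We can afford an exact search for only a small fraction of the clients, and we cannot tell in advance where one would succeed. We therefore run exact searches at random, and only after the oracle has returned a long list of neighbors. Each success removes the whole list, so few opportunities can be missed.

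All the lower bounds come from one random metric, in which each good facility is hidden behind decoys that belong to individual clients.

Several ingredients are borrowed. Opening stars in order of cost is the greedy rule of Jain et al. (2003), and pricing a star by its radius follows Bhattacharya et al. (2026). Rebuilding a suffix of layers is standard in dynamic set cover and clustering (Bhattacharya et al., 2019; 2023). Random landmarks come from Thorup and Zwick (2005).

## 2. Our Dynamic Algorithm

Fix $(\tau,T)$ and $q$, and a small constant $\eta\le\min\{q,1/10\}$. Let $r_k=(1+\eta)^k$, and let $K=O(\log\Delta)$ be the least integer with $r_K\ge\Delta/\eta$. We call $r_0,\dots,r_K$ the *radii*. The *class* of a facility $i$ is the smallest radius $\varphi\ge f_i$, and $F_\varphi=\{i\in F:f_i\le\varphi\}$. Set
$$\Lambda=\eta^{-2},\qquad W=2\Gamma\Lambda,\qquad \beta=\frac{\eta^3}{16W},\qquad \delta=\frac{\beta}{(K+1)(1+\Lambda q)} .$$

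We maintain *layers* $0,\dots,K-1$. When layer $k$ is built, it receives the set $X_k$ of present clients that no lower layer covers. It *covers* a subset $Y_k\subseteq X_k$, opens a set $S_k$ of facilities, and records a set $H_k$ of facilities called *hubs*. These sets stay fixed until the layer is rebuilt, even if clients are deleted.

A present client $j\in Y_k$ has *level* $\ell(j)=k$. All other present clients have level $K$. They are assigned to one fixed facility, which is open while such a client exists.

### 2.1. Invariants and Intuition

A client of level $k$ pays $\tau r_k$ for its connection and $qr_k$ towards opening costs. The following hold for each $k<K$.

**Invariant 2.1.** At most $\beta|X_k|$ updates have occurred since layer $k$ was built, and no lower layer has been built since.

**Invariant 2.2.** Each client of $Y_k$ is assigned to a facility of $S_0\cup\dots\cup S_k$ within distance $\tau r_k$. The opening cost of $S_k\cup H_k$ is at most $qr_k|Y_k|+\beta r_k|X_k|$.

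**Invariant 2.3.** There is a set $E_k\subseteq X_k$ with $|E_k|\le\beta|X_k|$ such that every facility of class $\varphi$ has fewer than $\varphi/(qr_k)$ clients of $X_k\setminus(Y_k\cup E_k)$ within distance $r_k$.

**Invariant 2.4.** If $j\in X_k\setminus Y_k$, and $j'$ is a present client of level $l<k$, then $c\cdot\mathrm{dist}(j,j')+\tau r_l>\tau r_k$.

Invariant 2.3 says that, with few exceptions, the uncovered clients cannot pay for a nearby facility. Invariant 2.4 says that they are far from cheaply served clients. We prove the next theorem in Appendix A.

**Theorem 2.5.** *Suppose that the invariants hold, and let $\Phi=\sum_j r_{\ell(j)}$, summed over the present clients. The connection cost is at most $\tau\Phi$. The opening cost is at most $(1+\eta)q\Phi$, even if all hubs are opened. For every solution with connection cost $d^\star$ and opening cost $f^\star$,*
$$\Phi\le(1+O(\eta))\,(d^\star+\mu f^\star/q).$$

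### 2.2. Surveying a Set of Clients

An *edge* is a client–facility pair whose distance has been queried. The following subroutine is the only part of the algorithm that depends on the case of (1) other than through its parameters. We construct it in Appendix C.

**Lemma 2.6.** *Given a set $X$ of present clients, a class $\varphi$, a radius $\rho$ and an integer $s\ge1$, the procedure $\mathrm{Survey}(X,\varphi,\rho,s)$ uses $\tilde O(T|X|)$ oracle operations and time. It returns edges $G\subseteq X\times F_\varphi$ and hubs $H\subseteq F_\varphi$ with $|H|\le\delta|X|/s$.*

*With high probability there is a set $E\subseteq X$, with $|E|\le\delta|X|$, such that the following holds. For every $i\in F_\varphi$ that has at least $s$ clients of $X\setminus E$ within distance $\rho$, there is a facility $z\in F_\varphi$ such that each $j\in X$ has an edge to $H\cup\{z\}$ of length at most $\tau\cdot r(j,i)$. Here $r(j,i)$ is the smallest radius that is at least $\max\{\rho,\mathrm{dist}(j,i)\}$.*

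### 2.3. Handling an Update

**Basic Data Structures.** We keep a nearest neighbor structure for each $F_\varphi$, and one for the present clients of each level. Initially every layer is built on the empty set.

**Handling an insertion or a deletion.** An inserted client gets level $K$, and a deleted client is removed. We then find the lowest layer $k$, if any, that has seen more than $\beta|X_k|$ updates. We discard the layers from $k$ upwards and call $\mathrm{Build}(k),\dots,\mathrm{Build}(K-1)$.

---
**Algorithm 1:** $\mathrm{Build}(k)$

1. Let $X_k$ be the set of present clients not covered by a lower layer.
2. For each $j\in X_k$ and $l<k$, find a near neighbor $j'$ of $j$ among the present clients of level $l$, if there are any. If $j$ is uncovered and the facility of $j'$ is within $\tau r_k$ of $j$, cover $j$ with it.
3. For each class $\varphi$:
   - (a) Let $(G,H)=\mathrm{Survey}(X_k,\varphi,r_k,\lceil\varphi/(\Lambda qr_k)\rceil)$, and add $H$ to $H_k$. Call an edge of $G$ *short* if its length is at most $\tau r_k$.
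   - (b) Cover each uncovered client that has a short edge to a hub, and open that hub.
   - (c) Go through the facilities $z$ that occur in $G$. If at least $\varphi/(qr_k)$ uncovered clients have short edges to $z$, open $z$ and cover them with it.
---

**Lemma 2.7.** *After each update, the invariants hold with high probability.*

*Proof.* The rebuilding rule gives Invariant 2.1. The facilities opened in step 3(c) cost at most $qr_k$ per covered client. The hubs of one class cost at most $\delta\Lambda qr_k|X_k|$, and there are at most $K+1$ classes. This gives Invariant 2.2.

For Invariant 2.4, the client $j'$ already had level $l$ when layer $k$ was built. Step 2 therefore found a facility within $c\cdot\mathrm{dist}(j,j')+\tau r_l$ of $j$, and it did not cover $j$.

For Invariant 2.3, let $E_k$ be the union of the sets $E$ of the layer's surveys. Suppose that a facility of class $\varphi$ has at least $\varphi/(qr_k)$ clients of $X_k\setminus(Y_k\cup E_k)$ within $r_k$. None of them has a short edge to a hub of that survey. By Lemma 2.6 they all have short edges to one facility $z$, so step 3(c) would have covered them.

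Each survey uses fresh coins, and every current layer was built during the last $n+1$ updates. A union bound over the surveys of these updates finishes the proof, also for an adaptive adversary. $\square$

### 2.4. Analysis: Proof of Theorem 1.2

A rebuild from layer $k$ comes $u>\beta|X_k|$ updates after that layer was last built. It involves at most $|X_k|+u\le(1+1/\beta)u$ clients. We charge them to these $u$ updates. Each update is charged at most once per layer, so on every prefix of the sequence we rebuild $O(K)$ clients per update.

By Lemma 2.6, each rebuilt client accounts for $\tilde O(T)$ operations and time. It also accounts for at most one reassignment and one opening, because a facility is opened only when it receives a client. Closings are charged to openings. This proves the bounds on time and recourse. The cost bound follows from Lemma 2.7 and Theorem 2.5. $\square$

The same queries contain a better solution than the one we maintain.

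**Theorem 2.8.** *Run the algorithm with $q=\eta$. After each update, with high probability, there is a solution of cost $(\tau+O(\eta))\cdot\mathrm{OPT}$ in which each client uses its maintained facility or an edge of a current survey.*

The proof is in Appendix B. Querying the length of each maintained assignment and finding the best such solution by exhaustive search gives the last three upper bounds of Theorem 1.1. For the first row, we query all $m$ distances of each new client.

## 3. Lower Bounds

### 3.1. The Instance

There are $g\le m/2$ *cells* and $n=\sigma g$ clients, where $\sigma$ is a large constant. Every facility costs $3c$. Fix an integer $M\ge n$, and make the following independent choices.

- Each client $j\in[n]$ gets a uniform cell $a(j)\in[g]$.
- Each cell $b$ gets a *planted* facility $p(b)$, where $p:[g]\to F$ is a uniform injection. The other facilities are *ordinary*.
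- Each facility gets a uniform label $o(i)\in[M]$. An ordinary facility with $o(i)\le n$ is *owned* by the client $o(i)$.

The facility $p(b)$ lies in cell $b$, and an owned facility lies in the cell of its owner. The remaining facilities lie in no cell. Distances between distinct points are given by this table.

| Pair | Same cell | Otherwise |
|---|---|---|
| two clients | $2$ | $2c$ |
| client, planted facility | $1$ | $2c+1$ |
| client, ordinary facility | $c$ for the owner, else $c+2$ | $3c$ |
| two facilities | $c+1$ | $2c$ if both planted, else $3c-1$ |

**Observation 3.1.** *The table defines a metric. Opening the planted facilities gives $d^\star=n$ and $f^\star=3cn/\sigma$.*

*Proof.* The clients form an ultrametric. Among three facilities, either all sides equal $c+1$, or any two sides sum to at least $3c+1$.

Take two clients and a facility. If the clients share a cell, their distances to the facility differ by at most 2 and sum to at least 2. Otherwise these distances differ by at most $2c$ and sum to at least $2c$.

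Take a client and two facilities. If the facilities share a cell, the client's two distances both lie in $\{2c+1,3c\}$, or both lie in $\{1,c,c+2\}$ and are not both 1. If the facilities are both planted, the two distances lie in $\{1,2c+1\}$ and are not both 1. In the remaining case they lie in $[1,3c]$ and sum to at least $3c$. In each case, the distance between the facilities lies between the difference and the sum. $\square$

Call $j$ and $i$ *adjacent* if $j$ owns $i$ or $i=p(a(j))$. Fix a public order on the points. Suppose that $x\notin S$ and that $S$ consists only of clients or only of facilities. The oracle scans $S$ in order and returns the first point adjacent to $x$. If there is none, it returns the first point of $S$.

This oracle is valid, for the following reasons.

- Adjacent pairs have distances in $[1,c]$, and other client–facility pairs have distances in $[3,3c]$.
- Pairs of clients have distances in $[2,2c]$.
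- Pairs of facilities have distances in $[c+1,3c-1]$, and $3c-1\le c(c+1)$.

If $x\in S$, the oracle returns $x$. For a mixed set it returns the closer of its answers for the two parts, which four queries can simulate. So we may assume that neither case occurs.

### 3.2. What the Queries Reveal

**Observation 3.2.** *Let $x$ be uniform among $N$ values, and fix a list of $d$ distinct values. Let $t$ be the position of $x$ in the list, or $d$ if $x$ is absent. Then $x$ is listed with probability $d/N\le2\,\mathbb E[t]/N$.*

Indeed, $\mathbb E[t]\ge d/2$.

Fix a deterministic algorithm that makes at most $Q$ queries and has access to all $n$ clients. A client $j$ *touches* a facility $i$ when a scan for $j$ inspects $i$. A facility is *named* when it is an argument of $\mathrm{Dist}$, the query point of $\mathrm{Near}$, or the adjacent point at which a scan stops. At most $2Q$ facilities are named.

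Let $R_b$ be the run in which cell $b$ has no planted facility, so that $p(b)$ is ordinary. Cell $b$ is *exposed* if, in $R_b$, the facility $p(b)$ is named or is touched by a client of cell $b$. The real run agrees with $R_b$ until that happens. In particular, $b$ is exposed if the real run names $p(b)$.

The answers depend on $a(j)$ only through comparisons of $a(j)$ with the cell of another client or of a planted facility. Client $j$ is *matched* if some such comparison finds equality.

**Lemma 3.3.** *The expected number of exposed cells is at most $16MQ/m$. The expected number of matched clients is at most $4Q/g+36\sigma MQ/m$.*

*Proof.* **Touches.** Call a touch of $i$ by $j$ *fresh* if $i$ is ordinary, is not yet named, and has not been touched by $j$ before. Fix everything except $o(i)$. List the clients that touch $i$ before it is named, in the run where all these touches fail. If the list has length $d$, then $i$ receives at most $d$ fresh touches, and with probability $d/M$ a scan stops at $i$. There are at most $Q$ scans. Summing over $i$, the expected number of fresh touches is at most $MQ$. The same argument applies to each $R_b$.

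**Exposed cells.** Fix everything except $p(b)$, which is then uniform among at least $m/2$ candidates. List the candidates in the order in which $R_b$ names them or a client of cell $b$ touches them. Let $t_b$ be the number of fresh touches by clients of cell $b$ in the real run. The two runs agree until $p(b)$ is reached, so $t\le1+2Q+t_b$ in Observation 3.2. Summing over $b$, the expected number of exposed cells is at most
$$\frac4m\big(g(2Q+1)+MQ\big)\le\frac{16MQ}{m}.$$

**Matched clients.** We count the pairs $(j,b)$ such that the real run compares $a(j)$ with $b$. Distance queries contribute at most $2Q$ pairs. Any other pair arises because $j$ touches $p(b)$, or because $p(b)$ is a query point.

Each exposed cell contributes at most $n$ such pairs. If $b$ is not exposed, each such pair corresponds to a fresh touch of $p(b)$ in $R_b$. That run does not depend on $p(b)$, so the expected number of these touches is at most $2MQ/m$. The expected number of pairs is therefore at most $2Q+18nMQ/m$.

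Now fix everything except $a(j)$, and list the cells compared with it in the run where all its comparisons fail. Apply Observation 3.2 and sum over $j$. The expected number of matched clients is at most $(2/g)(2Q+18nMQ/m)$. $\square$

### 3.3. Analysis: The Lower Bounds of Theorem 1.1

Let $\gamma<\tau$, where $\tau\in\{c+2,2c+1,3c\}$. Choose constants $\sigma$ and $\xi>0$ such that $\gamma(1+3c/\sigma)<(1-\xi)\tau$. By Observation 3.1, a $\gamma$-approximate solution costs less than $(1-\xi)\tau n$. Increasing $\sigma$ accommodates any constant factor on $f^\star$.

Suppose that an algorithm has amortized query cost $T\ge1$. Insert the $n$ clients, and stop the algorithm if it exceeds $10nT$ queries. It still succeeds with probability more than $1/2$. Fix its coins so that this remains true over the random instance. Finally, make it query the distance from each client to its assigned facility. We may then take $Q=\lceil41nT\rceil$.

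A client assigned to a facility that it owns can be charged that facility's opening cost $3c$. Among the other clients:

- each pays at least $c+2$, if no cell is exposed;
- each unmatched client pays at least $2c+1$;
- each unmatched client pays $3c$, if no cell is exposed.

Take $M=n$, and let $m$ be large.

**Ratio below $c+2$.** Let $g=1$. If $T$ is below a small constant times $m$, Lemma 3.3 shows that the cell is exposed with probability at most $1/10$. Otherwise the cost is at least $(c+2)n$, which contradicts the success probability.

**Ratio below $2c+1$.** Let $g=\lceil AT\rceil$, with the constant $A$ large enough that $4Q/g\le\xi n/20$. The other term in Lemma 3.3 is $O(nT^2/m)$. If $T$ is below a small constant times $m^{1/2}$, then with probability at least $9/10$ at most $\xi n$ clients are matched. The cost is then at least $(1-\xi)(2c+1)n$, a contradiction.

**Ratio below $3c$.** Keep the same $g$. The expected number of exposed cells is $O(T^3/m)$. If $T$ is below a small constant times $m^{1/3}$, then with probability at least $8/10$ no cell is exposed and at most $\xi n$ clients are matched. The cost is then at least $(1-\xi)3cn$, a contradiction. $\square$

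We prove Theorem 1.4 in Appendix D.

## 4. Discussion and Open Problems

For black-box algorithms with a $c$-approximate oracle, sublinear query cost begins at ratio $c+2$ and polylogarithmic query cost begins at ratio $3c$.

Three questions remain.

1. Can the additive loss $\mu$ be removed without unrestricted computation?
2. Can the upper bounds be made worst-case?
3. What are the exact exponents when the algorithm may spend a given number of queries on preprocessing?

## A. Analysis of Approximation Ratio: Proof of Theorem 2.5

The bound on the connection cost is immediate. Let $\Psi=\sum_{k<K}r_k|X_k|$. By Invariant 2.1, at least half of $X_k$ is still present, at levels $k$ or higher. Hence
$$\Psi\le2\sum_j\sum_{k\le\ell(j)}r_k\le4\Phi/\eta .$$
At most $\beta|X_k|$ clients of $Y_k$ have been deleted, and the facility used at level $K$ costs at most $\Delta\le qr_K$. By Invariant 2.2, the opening cost, including all hubs, is at most
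$$q\Phi+(q+1)\beta\Psi\le(1+\eta)q\Phi .$$

It remains to bound $\Phi$. Fix a reference solution, and let $d_j$ be the connection distance of $j$ in it.

Call a present client $j$ *bad* in layer $k$ if $\ell(j)\ge k$ and $j\notin X_k\setminus E_k$. Such a client lies in $E_k$ or was inserted after the layer was built. So at most $2\beta|X_k|$ clients are bad in layer $k$.

Let $\kappa(j)$ be the least integer $\kappa\ge0$ such that $r_\kappa\ge d_j$ and $r_\kappa\ge Wr_k$ for every layer $k$ in which $j$ is bad. Then
$$\sum_jr_{\kappa(j)}\le(1+\eta)(d^\star+2\beta W\Psi)\le(1+\eta)d^\star+\eta^2\Phi.\tag{2}$$

Fix a facility $i$ of the reference solution, with class $\varphi\le(1+\eta)f_i$ and a nonempty set $A$ of clients. Define
$$N_k=|\{j\in A:\kappa(j)\le k<\ell(j)\}|,\qquad k_0=\min_{j\in A}\max\{\kappa(j),\ell(j)\}.$$
A client counted by $N_k$ is not bad in layer $k$, because $W>1$. It therefore lies in $X_k\setminus(Y_k\cup E_k)$, within distance $r_k$ of $i$.

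**Claim A.1.** *The following hold.*

1. *$N_k<\varphi/(qr_k)$ for all $k$.*
2. *$N_k$ is nondecreasing for $k<k_0$.*
3. *$N_k=0$ if $r_k\ge\Gamma r_{k_0}$.*

*Proof.* Part 1 follows from Invariant 2.3. For $k<k_0$, every $j\in A$ with $\kappa(j)\le k$ has $\ell(j)\ge k_0$, which gives part 2.

For part 3, let $j_0$ attain the minimum defining $k_0$. Suppose that $k>k_0$ and that $j$ is counted by $N_k$. Then $\mathrm{dist}(j,j_0)\le r_k+r_{k_0}$. Invariant 2.4 gives $c(r_k+r_{k_0})+\tau r_{k_0}>\tau r_k$, that is, $r_k<\Gamma r_{k_0}$. $\square$

**Claim A.2.** *Let $b>0$ and $\bar k\le\infty$. If $N_k\le b/r_k$ for all $k<\bar k$, then $\sum_{k<\bar k}\eta r_kN_k\le(1+2\eta)\mu b$.*

*Proof.* Let $k_1=\min\{k_0,\bar k\}$. By part 2 of Claim A.1, the terms with $k<k_1$, if any, sum to at most $r_{k_1}N_{k_1-1}\le(1+\eta)b$. By part 3, at most $1+\ln\Gamma/\ln(1+\eta)$ further terms are nonzero. Each is at most $\eta b$, and $\eta/\ln(1+\eta)\le1+\eta$. $\square$

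Since $r_{k+1}-r_k=\eta r_k$, the two claims give
$$\sum_{j\in A}\max\{0,\,r_{\ell(j)}-r_{\kappa(j)}\}=\sum_k\eta r_kN_k\le(1+2\eta)\mu\varphi/q .$$
Summing over the reference solution and adding (2), we get
$$(1-\eta^2)\Phi\le(1+\eta)d^\star+(1+\eta)(1+2\eta)\mu f^\star/q.\qquad\square$$

## B. Reaching the Thresholds: Proof of Theorem 2.8

We use the notation of Appendix A, with an optimal reference solution. Assume that all current surveys succeeded. Since $q=\eta$, the survey of layer $k$ and class $\varphi$ has $s=\lceil\eta\varphi/r_k\rceil$.

Open the maintained facilities and all hubs. For each optimal facility $i$, let $k^*$ be the least $k$ with $N_k\ge\eta\varphi/r_k$, or $\infty$ if there is none. If $k^*$ is finite, Lemma 2.6 applies to $i$ in layer $k^*$. We open the resulting facility $z$, which costs at most $\varphi$.

**Claim B.1.** *Each $j\in A$ can be served at distance at most $\tau r_l$, where $l=\min\{\ell(j),\max\{\kappa(j),k^*\}\}$.*

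*Proof.* If $l=\ell(j)$, keep the maintained assignment. Otherwise $k^*$ is finite and $\ell(j)>\max\{\kappa(j),k^*\}$.

We first show that $r_{k_0}\le2\Lambda r_{k^*}$. This is clear if $k_0\le k^*$. If $k_0>k^*$, it follows from
$$\frac{\eta\varphi}{r_{k^*}}\le N_{k^*}\le N_{k_0-1}<\frac{\varphi}{\eta r_{k_0-1}} .$$

The client $j$ is counted by $N_{\kappa(j)}$. By Claim A.1, $r_{\kappa(j)}<\Gamma r_{k_0}\le Wr_{k^*}$. Hence $j$ is not bad in layer $k^*$, and so $j\in X_{k^*}$. Lemma 2.6 gives $j$ an edge to a hub or to $z$, of length at most $\tau r_l$. $\square$

By Claim B.1, and by Claim A.2 with $\bar k=k^*$ and $b=\eta\varphi$, the clients of $A$ pay at most
$$\tau\Big(\sum_{j\in A}r_{\kappa(j)}+\sum_{k<k^*}\eta r_kN_k\Big)\le\tau\sum_{j\in A}r_{\kappa(j)}+O(\eta)f_i .$$
Theorem 2.5 gives $\eta\Phi\le\mu f^\star+O(\eta)\mathrm{OPT}$. By (2), the total connection cost is then at most $\tau d^\star+O(\eta)\mathrm{OPT}$. The opening cost is at most
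$$(1+\eta)(\eta\Phi+f^\star)\le(\mu+1)f^\star+O(\eta)\mathrm{OPT}.$$
Finally, $\mu+1\le2+\ln(c+1)\le c+2\le\tau$. $\square$

## C. The Survey: Proof of Lemma 2.6

### C.1. Preliminaries

If $|X|<s$ there is nothing to do. Let $\lambda$ be a large constant times $\log(mn\Delta)$. Some operation counts below hold with high probability. If one is exceeded, we abort and return no edges and no hubs. The set $E$ is empty unless stated otherwise.

**Extraction.** To *extract* for a point $x$ from a set $S$, we repeatedly call $\mathrm{Near}(x,S)$, list the answer, and remove it from $S$. We restore $S$ afterwards. An extraction has a range $R$ and a limit $h$.

- It is *full* if it stops on listing $h$ points.
- It is *complete* if it stops earlier, because $S$ is empty or an answer is farther than $R$. That answer is not listed.

An extraction uses $O(h)$ operations. A complete extraction lists every point of $S$ within $R/c$ of $x$.

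**Leaders.** Make each client of $X$ a *leader* independently with probability $\min\{1,\lambda/s\}$. With high probability there are at most $2\lambda|X|/s$ leaders, and every facility with at least $s$ clients within $\rho$ has a leader within $\rho$.

For each leader $j'$ let $z(j')=\mathrm{Near}(j',F_\varphi)$. Discard $j'$ if this facility is farther than $c\rho$. A leader within $\rho$ of some $i\in F_\varphi$ is not discarded, and for every $j\in X$ it satisfies
$$\mathrm{dist}(j,j')\le2r(j,i),\qquad\mathrm{dist}(j,z(j'))\le(c+2)\,r(j,i).\tag{3}$$

**Few clients.** If $|X|\le2Ts/\delta$, query the distance from each client to each $z(j')$. This takes $\tilde O(T|X|)$ operations, and (3) proves the lemma because $c+2\le\tau$.

From now on, assume that $T<\delta|X|/(2s)$, and put
$$h=\max\{T,\lceil2(K+1)s/\delta\rceil\}.$$

### C.2. The Case $\tau=3c$

For each radius $r\ge\rho$, start with the *pool* $P=X$ and go through the leaders. Leader $j'$ extracts from $P$ with range $2cr$ and limit $h$.

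- If the extraction is full, make $z(j')$ a hub. Join the listed clients to it by edges, remove them from $P$, and let $j'$ extract again.
- If it is complete, join the listed clients to $z(j')$ and move to the next leader.

Each full extraction removes $h$ clients. So there are at most $(K+1)|X|/h\le\delta|X|/(2s)$ hubs. Each leader makes one complete extraction per radius and $h=\tilde O(s)$, so the total work is $\tilde O(|X|)$.

Let $i$ be as in the lemma, let $j'$ be a leader within $\rho$ of it, and put $z=z(j')$. For $j\in X$, consider the pass with $r=r(j,i)$. Either $j$ left the pool with an edge to a hub, or, by (3), the complete extraction of $j'$ listed it. In both cases the edge has length at most $2cr+c\rho\le3cr$.

### C.3. The Case $\tau=c+2$

Sample $T$ *landmarks* independently and uniformly from $F_\varphi$. Make them hubs, and join every client to every landmark. Let $h'=\lceil\lambda m/T\rceil$. With high probability, each client has a landmark among its $h'$ closest facilities in $F_\varphi$.

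To *search* for a client $j$, extract from $F_\varphi$ with infinite range and limit $h'$. If $i\in F_\varphi$ is not listed, then $h'$ facilities lie within $c\cdot\mathrm{dist}(j,i)$ of $j$. Therefore
$$\text{the search lists } i,\ \text{or some landmark is within } c\cdot\mathrm{dist}(j,i)\text{ of } j.\tag{4}$$

Search for every client, and join it to all listed facilities. By (4), the lemma holds with $z=i$. The work is $\tilde O((T+m/T)|X|)=\tilde O(T|X|)$.

### C.4. The Case $\tau=2c+1$

Sample and join landmarks as in Section C.3. A search now costs $\tilde O(T^2)$, so we can afford $\tilde O(|X|/T)$ of them.

If $s\ge T$, keep the sampled leaders and put $\theta=1$. If $s<T$, make every client a leader, subject to the same discarding rule, and put
$$\theta=\min\Big\{1,\frac{\lambda(K+1)}{\delta T}\Big\}.$$

Run the passes of Section C.2 with a different rule for full extractions. After a full extraction by $j'$, flip a fresh coin, and with probability $\theta$ search for $j'$.

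- If the search is run and lists a facility $y$ within $\rho$ of $j'$, make $y$ a hub. Join the extracted clients to $y$, remove them from the pool, and let $j'$ extract again.
- Otherwise $j'$ *gives up* on this pass.

The edges to these new hubs have length at most $2cr+\rho\le(2c+1)r$. The total number of hubs is at most $T+(K+1)|X|/h\le\delta|X|/s$.

**Work.** In one pass, the number of extractions, and hence of coin flips, is at most the number of leaders plus $|X|/h$.

If $s\ge T$, this is $\tilde O(|X|/s)$, and $h=\tilde O(s)$. If $s<T$, it is at most $2|X|$, and $h=\tilde O(T)$. In the latter case, with high probability only $O(\theta|X|+\lambda)$ flips start a search.

In both cases the extractions cost $\tilde O(T|X|)$. Since $|X|\ge T$, there are $\tilde O(|X|/T)$ searches, which cost the same.

**The set $E$.** Call a leader *genuine* if it has a facility of $F_\varphi$ within $\rho$ but no landmark within $c\rho$. By (4), a search for a genuine leader always finds a facility within $\rho$. Let $E$ be the set of genuine leaders that give up in some pass. If $\theta=1$, then $E$ is empty.

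Suppose that $\theta<1$, and consider the flips made for genuine leaders in one pass. Each search they start removes $h\ge T$ clients, so they start at most $|X|/T$ searches. Each coin is flipped after the extraction has been answered, so the flips are independent whatever the oracle does.

A sequence of $\lceil\delta|X|/(K+1)\rceil$ flips starts at least $\lambda|X|/T$ searches in expectation. By a Chernoff bound, it starts more than $|X|/T$ with high probability. So the pass makes fewer than $\delta|X|/(K+1)$ such flips. Summing over the passes gives $|E|\le\delta|X|$.

**The guarantee.** Let $i$ have at least $s$ clients of $X\setminus E$ within $\rho$. Then some leader $j'\notin E$ is within $\rho$ of $i$. Put $z=z(j')$.

If $j'$ has a landmark within $c\rho$, then every $j\in X$ has an edge of length at most $(c+2)r(j,i)$ to that landmark.

Otherwise $j'$ is genuine and never gives up, so it ends every pass with a complete extraction. In the pass with $r=r(j,i)$, either $j$ left the pool with an edge of length at most $(2c+1)r$ to a hub, or $j'$ listed it. In the latter case, by (3), its edge to $z$ has length at most $(c+2)r\le(2c+1)r$. $\square$

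## D. Long Sequences: Proof of Theorem 1.4

Let $T=m^{1/40}$. Choose $\sigma,\xi$ as in Section 3.3 for $\tau=3c$. Let $Q$ be a sufficiently large constant times $nT$, and then choose the constant $A$ in $g=\lceil AT\rceil$ large enough. Put $M=\lfloor m/(160Q)\rfloor$. By Lemma 3.3, with probability at least $8/10$, a $Q$-query algorithm on one instance exposes no cell and matches at most $\xi n$ clients.

**The sequence.** Draw $\lceil m/n\rceil$ independent instances on the same facilities. Phase $t$ inserts the clients of instance $t$ and then deletes them. The metric is the shortest-path metric of the union of all the tables.

In each phase we use the oracle of the current instance. It remains valid. Distinct facilities are still at least $c+1$ apart and distinct clients at least 2 apart. A non-adjacent client and facility are still at least $c+2$ apart, and no distance has increased.

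Suppose that the expected number of queries is at most $mT$. Then some phase $t$ has at most $nT$ expected queries. With probability more than $1/2$, the algorithm makes at most $100mT$ queries in total, makes at most $10nT$ in phase $t$, and is $\gamma$-approximate after the insertions of phase $t$. We treat the other instances as random coins and simulate the algorithm using only the table of instance $t$.

**Sparse overlaps.** Let $V_u$ be the set of facilities that lie in a cell of instance $u$. A given facility is in $V_u$ with probability $O(T^3/m)$, and two given facilities are both in it with probability $O(T^6/m^2)$. With high probability, every $V_u$ has size $\tilde O(T^3)$ and every facility lies in $\tilde O(T^2)$ of these sets.

Let $\mathrm{dist}'$ be the metric without instance $t$. For a point $x$ of that metric, let $B(x)=\{i\in F:\mathrm{dist}'(x,i)<3c-1\}$. A step between facilities that is shorter than $3c-1$ stays inside some $V_u$. It has length at least $c+1$, so a path shorter than $3c-1$ has at most two such steps. Hence $|B(x)|=\tilde O(T^{13})$ for all $x$, with high probability.

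**Earlier phases.** Run the earlier phases in the metric $\mathrm{dist}'$. This run is independent of instance $t$. That instance can change the answer to $\mathrm{Dist}(x,y)$ only if $V_t$ contains two distinct facilities, one in $B(x)$ and one in $B(y)$. Over $100mT$ queries, this has probability $\tilde O(T^{33}/m)=o(1)$. Similarly, with probability $1-o(1)$, no facility $x$ has two members of $V_t$ in $B(x)$.

**Phase $t$.** For a facility $x$, let $\hat x$ be the member of $V_t\cap B(x)$, if there is one. For a current client put $\hat x=x$, with $\mathrm{dist}'(x,\hat x)=0$.

A path through the other instances between distinct members of $V_t$ has length at least $3c-1$. So $\mathrm{dist}(x,y)$ is the smaller of two quantities:

- a default value, which is $\mathrm{dist}'(x,y)$ for two facilities and $3c$ otherwise;
- $\mathrm{dist}'(x,\hat x)+\mathrm{table}_t(\hat x,\hat y)+\mathrm{dist}'(\hat y,y)$, if $\hat x$ and $\hat y$ exist.

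Whenever a facility is named, the simulator tests whether it is owned, using one $\mathrm{Near}$ query to all the clients and one $\mathrm{Dist}$ query. When it needs $\hat x$, it *marks* the facilities of $B(x)$ and looks for $\hat x$ among those already named. At the end it replaces each open facility $x$ by $\hat x$, where this exists, and queries the resulting assignments. It stops after $Q$ queries or $\tilde O(QT^{13})$ marks, which suffices for a phase with $10nT$ queries.

The simulation is exact unless a cell is exposed or a member of $V_t$ is marked before being named. We bound the second event separately for planted and ordinary facilities.

If cell $b$ is not exposed, the run equals $R_b$, which does not depend on $p(b)$. So an unexposed planted facility is marked with probability $\tilde O(gQT^{13}/m)=o(1)$.

For an ordinary facility $i$, fix everything except $o(i)$. If $i$ is marked before being named for some owner, then it is also marked when it is unowned. Hence the probability that $i$ is owned and marked before being named is at most $n/(M-n)$ times the probability that it is marked. Summing over $i$ gives $\tilde O(QT^{13}n/M)=o(1)$.

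**Conclusion.** With positive probability, the algorithm succeeds, the simulation is exact, no cell is exposed, and at most $\xi n$ clients are matched. By Section 3.3, the simulator's solution then costs at least $(1-\xi)3cn$ in the table of instance $t$. By the distance formula above, the algorithm's solution costs at least as much. The optimum is at most $n(1+3c/\sigma)$, so the algorithm is not $\gamma$-approximate, a contradiction. $\square$
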